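\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\Stab}{Stab}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Perfect Secrecy or Almost None: Undecidability of Secure Multimodal Source-Channel Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two independent uniform modalities sent over a discrete memoryless wiretap channel. One is public and is reconstructed within a distortion level. The other is confidential and is reconstructed losslessly. The distortion-equivocation region of this model has a single-letter description when the channel is less noisy. We prove that over general channels no algorithm can approximate it. For every $\varepsilon\in(0,1)$, it is undecidable whether the confidential modality can be delivered in perfect secrecy without a key, or whether every keyless scheme with the same bandwidth and fidelity reveals at least a fraction $1-\varepsilon$ of it. As a consequence, every finite-letter outer bound with computably bounded auxiliary alphabets permits perfect secrecy on an instance where almost none is possible. Every such inner bound guarantees almost no secrecy on an instance where perfect secrecy is possible. The hard instances operate at the Shannon limit, use a specially designed distortion measure, and have finite alphabets whose sizes are not uniformly bounded.
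\end{abstract}

\section{Introduction}
The modalities of a source rarely need the same protection. Some must be hidden from an eavesdropper, while others only have to arrive with sufficient fidelity. Kozlov, Mirmohseni, and Tafazolli \cite{kmt} model this as joint source-channel coding (JSCC) over a wiretap channel, with a fidelity constraint for each modality and an equivocation constraint for each subset of modalities. Their work extends the results for one source \cite{yamamoto} and for a two-component semantic source \cite{kmt0}. They give single-letter outer and inner bounds and determine the region for less noisy channels. The general channel is left open.

There are reasons to expect a formula. The tradeoff between rate and equivocation for messages is known for every wiretap channel \cite{ck}, and the lossless transmission of a public and a confidential source also has a single-letter description \cite{chou}. On the other hand, when the receivers have side information, uncoded transmission can be more secure than digital transmission \cite{vps}.

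Several other coding problems are known to have no algorithmic solution. They involve channels with memory \cite{epg,agarwal}, network coding \cite{li}, relay and interference networks (see \cite{wydaeghe} and the references therein), or quantum channels \cite{quantum}. The proof in \cite{wydaeghe} rests on $\mathrm{MIP}^*=\mathrm{RE}$ \cite{mip}. The proof in \cite{quantum} rests on the subgroup tests of Bowen, Chapman, Lubotzky, and Vidick \cite{bclv,bcv}, which are also our starting point. These results do not cover the model of \cite{kmt}, which is classical and memoryless, has one encoder and one decoder, and has no feedback or side information.

In this paper, we show that the region of \cite{kmt} has no computable characterisation for general channels, already with two independent modalities and one equivocation constraint. The obstruction is as large as it can be. The equivocation of the confidential modality $S_2$ always lies in $[0,H(S_2)]$, and no algorithm that works on all instances can tell the top of this interval from its lowest $\varepsilon$-fraction. The main step is a converse showing that, in our instances, any code close to the Shannon limit obtains secrecy essentially only at channel uses that carry uncoded public data in a prescribed arrangement.

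\section{Problem Statement}
\subsection{Notation}
Logarithms are binary, $[n]=\{1,\dots,n\}$, and $[x]^+=\max\{x,0\}$. Binary vectors are added modulo two. For $A\subseteq[n]$, we write $X_A=(X_i)_{i\in A}$ and $A^c=[n]\setminus A$.

\subsection{Problem Statement}
We use the special case of \cite{kmt} with two modalities, both observed by the encoder, and no perception constraints. A negative result for this case applies to the full model.

An \emph{instance} consists of independent uniform random variables (r.v.s) $S_1$ and $S_2$, a memoryless channel $p_{YZ|X}$ with rational transition probabilities, and an integer-valued distortion measure $d_1\geq0$ for $S_1$. All alphabets are finite. The distortion $d_2$ for $S_2$ is the Hamming distortion.

\begin{definition}[Code]
An $(n,k)$ code has a stochastic encoder that maps i.i.d.\ samples $(S_1^k,S_2^k)$ and a key $K$ to $X^n$, and a stochastic decoder that maps $(Y^n,K)$ to $(\hat S_1^k,\hat S_2^k)$. The key is uniform, independent of the source, and satisfies $H(K)\leq kR_k$. All other randomness is private. We write $\bar d_1,\bar d_2$ for the expected distortions per sample.
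\end{definition}

\begin{definition}[Achievable Tuple]
A tuple $(r,R_k,D_1,D_2,\Delta)$ is achievable if, for every $\delta>0$ and all large $k$, some $(n,k)$ code satisfies $n/k\leq r+\delta$ and
\begin{equation*}
\bar d_1\leq D_1+\delta,\quad \bar d_2\leq D_2+\delta,\quad \tfrac1kH(S_2^k|Z^n)\geq\Delta-\delta .
\end{equation*}
\end{definition}

\begin{definition}[Finite-Letter Bound]\label{def:bound}
A finite-letter bound is an algorithm that, given an instance and a rational tuple, outputs a computable continuous function $\Phi$ on a finite-dimensional probability simplex. It \emph{contains} the tuple if $\min\Phi\leq0$. It is an outer bound if it contains all achievable rational tuples, and an inner bound if it contains only achievable tuples.
\end{definition}

This covers every region given by finitely many non-strict inequalities between information quantities and expected distortions, provided that the number of letters and the sizes of the auxiliary alphabets are computable from the instance.

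\subsection{Permutation Tests}
Let $\Sigma$ be a finite non-empty set of generators of a free group with identity $e$. Let $\cB_t$ be the set of elements of length at most $t$. An \emph{action} on $[n]$ assigns a permutation of $[n]$ to each generator, and hence to each group element $u$. We write $u\cdot j$ for the image of $j$, and $\Stab(j)=\{u:u\cdot j=j\}$.

\begin{definition}[Test]
A test $T$ consists of $\Sigma$, a ball $\cB=\cB_t$ with $t\geq1$, and a non-empty family $\cH$ of subsets of $\cB$, each containing $e$. A point $j$ of an action \emph{passes} if $\Stab(j)\cap\cB\in\cH$. An action is \emph{perfect} if all its points pass. The value $\nu(T)$ is the supremum, over all finite actions, of the fraction of passing points.
\end{definition}

We use the following result of \cite[Theorems 7.3--7.4]{bclv} and \cite[Theorem 2.31]{bcv}.

\begin{fact}\label{fact}
From a Turing machine one can compute a test $T_0$ and a rational $\delta_0>0$ such that $T_0$ has a perfect action if the machine halts, and $\nu(T_0)\leq1-\delta_0$ otherwise.
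\end{fact}

In \cite{bclv}, a point faces one random challenge from a finite list. Requiring it to pass all challenges of positive probability preserves both cases and gives the form above. To make $\cH$ non-empty, one can always add $\{e,s\}$ for some $s\in\Sigma$. This set is not closed under inversion, so it changes nothing else.

\section{Main Results}
\subsection{From Permutation Tests to Secure Transmission}
\begin{lemma}[Gap Amplification]\label{lem:gap}
From a Turing machine and a rational $\varepsilon>0$ one can compute a test $T$ that has a perfect action if the machine halts, and satisfies $\nu(T)\leq\varepsilon$ otherwise.
\end{lemma}

\begin{theorem}[Reduction]\label{thm:red}
From a test $T$ and a rational $\varepsilon\in(0,1)$ one can compute an instance, in which $H(S_2)$ is a positive integer, and non-negative rationals $D,N,\lambda$ with the following properties.
\begin{enumerate}
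\item Every $(n,n)$ code with key rate $R_k$ satisfies
\begin{align}
\tfrac1nH(S_2^n|Z^n)\leq R_k+H(S_2)\bigl[&4\nu(T)+\varepsilon+\bar d_2\nonumber\\
&+\lambda(\bar d_1+N\bar d_2-D)\bigr].\label{eq:main}
\end{align}
\item If $T$ has a perfect action on $[n]$, then a keyless $(n,n)$ code has $\bar d_1=D$, $\bar d_2=0$, and $I(S_2^n;Z^n)=0$.
\item The tuple $(1,0,D,0,0)$ is achievable for every $T$.
\end{enumerate}
\end{theorem}
These results are proved in Subsections~\ref{sub:gap} and~\ref{sub:red}.

\subsection{Undecidability and Finite-Letter Bounds}
\begin{theorem}[Perfect Secrecy or Almost None]\label{thm:und}
From a Turing machine and a rational $\varepsilon\in(0,1)$ one can compute an instance and rationals $D\geq0$, $\eta>0$ such that $(1,0,D,0,0)$ is achievable and the following holds.
\begin{enumerate}
\item If the machine halts, then $(1,0,D,0,H(S_2))$ is achievable. It is attained exactly by a code of finite length.
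\item If the machine does not halt, then, for all $R_k\geq0$, every achievable tuple $(1+\eta,R_k,D+\eta,\eta,\Delta)$ satisfies
\begin{equation}
\Delta\leq R_k+\varepsilon H(S_2).\label{eq:no}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Fix a rational $\varepsilon\in(0,\frac12)$. For an instance and a level $D$ such that $(1,0,D,0,0)$ is achievable, let $\Delta^*$ be the largest $\Delta$ such that $(1,0,D,0,\Delta)$ is achievable.
\begin{enumerate}
\item No algorithm computes $\Delta^*/H(S_2)$ within $\frac12-\varepsilon$ on all such inputs.
\item Every finite-letter outer bound contains $(1,0,D,0,H(S_2))$ on some input with $\Delta^*\leq\varepsilon H(S_2)$.
\item Every finite-letter inner bound excludes $(1,0,D,0,\varepsilon H(S_2))$ on some input with $\Delta^*=H(S_2)$.
\end{enumerate}
\end{corollary}
The proofs are in Subsection~\ref{sub:und}.

\begin{remark}
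The constant estimate $\frac12$ has error at most $\frac12$, so part 1 of Corollary~\ref{cor} is optimal. In terms of the key, perfect secrecy either needs none or needs nearly a full one-time pad for $S_2$, and it is undecidable which.
\end{remark}

\begin{remark}
The alphabets and the margin $\eta$ depend on the machine, and we make no claim about one fixed instance. Some restriction on $\eta$ is necessary: at $r=2$, each of our instances allows perfect secrecy by sending the two modalities in separate channel uses. Descriptions with unbounded auxiliary alphabets, in the style of \cite{lifo}, are not excluded.
\end{remark}

The instances work as follows. The legitimate receiver sees parts of the input selected by a random state. The eavesdropper sees a random hash that is almost as long as the input. She therefore stays uncertain about a channel use only if nearly all of its input is fresh entropy. At the Shannon limit the encoder cannot afford artificial noise, so this entropy must come from uncoded pieces of the public modality. The distortion measure then forces the samples that supply these pieces to form the neighbourhood of a passing point of an action.

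\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:gap}}\label{sub:gap}
We use a standard ball-growing argument. Let $T_0$ and $\delta_0$ be given by Fact~\ref{fact}, and let $t_0$ be the radius of $T_0$. In an action on $[n]$, let $A_t$ be the set of points $j$ such that $u\cdot j$ passes $T_0$ for all $u\in\cB_t$. An element $w$ fixes $u\cdot j$ if and only if $u^{-1}wu$ fixes $j$. Hence, membership in $A_t$ is decided by a test of radius $2t+t_0$. A perfect action of $T_0$ is perfect for this test.

Suppose that the machine does not halt and $A_t\neq\emptyset$. Restrict each generator to the points of $A_t$ that it maps into $A_t$, and extend the restriction to a permutation of $A_t$. If $j\in A_{t+t_0}$, every path of length at most $t_0$ from $j$ stays in $A_t$, so $j$ also passes $T_0$ in the new action. Thus $|A_{t+t_0}|\leq(1-\delta_0)|A_t|$. It suffices to take $t=mt_0$ with $(1-\delta_0)^m\leq\varepsilon$.

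\subsection{Proof of Theorem~\ref{thm:red}}\label{sub:red}
\subsubsection{Construction}
A \emph{symbol} is a string of $\ell$ bits, where $\ell$ is fixed at the end of the converse. All sizes below are measured in symbols and do not depend on $\ell$.

\emph{Links and states.} There is a \emph{shift link} $(s,p,q,v)$ for all $s\in\Sigma$, $v\in\{0,1\}$, and $p,q\in\cB$ with $sp,sq\in\cB$. There is a \emph{colour link} $(u,h)$ for all $u\in\cB$ and $h\in[|\cB|]$. Let $N$ be the number of links. A \emph{state} $c\in\Omega=\{0,1\}^{1+N}$ has one bit $\alpha(c)$ and one bit $\beta_g(c)$ for each link $g$.

The \emph{roles} are the elements of $\cB$ and one further role $*$. A role $p\in\cB$ takes values in $\Omega$. The role $*$ takes as its value a \emph{label} $\sigma=(\sigma_u)_{u\in\cB}$ with entries in $[|\cB|]$. A \emph{reading} $\xi$ gives a value $\xi_p$ to every role, and we write $\sigma=\xi_*$. Each link has two roles $q,q'\in\cB$ and two conditions $\psi,\psi'$ on a reading:
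\begin{center}
\begin{tabular}{c|cccc}
link & $q$ & $q'$ & $\psi$ & $\psi'$\\\hline
$(s,p,q,v)$ & $q$ & $sq$ & $\alpha(\xi_p)=v$ & $\alpha(\xi_{sp})=v$\\
$(u,h)$ & $e$ & $u$ & $\sigma_u=h$ & $\sigma_e=h$
\end{tabular}
\end{center}

\emph{Weights.} Put $\kappa=\lceil56N|\Omega|/\varepsilon\rceil$, $B=|\cB|+1$, and $m=|\cB||\Omega|+1$. Assign the $m$ numbers $\kappa(B^m+B^t)$, $0\leq t<m$, bijectively to the weights $w(p,c)$, $(p,c)\in\cB\times\Omega$, and one more weight $w_*$. Set $w(*,\sigma)=w_*$ for every label, and
\begin{equation*}
W_c=\textstyle\sum_{p\in\cB}w(p,c),\quad W=\sum_cW_c,\quad W'=W+w_*.
\end{equation*}
A multiset of weights with sum $W_c$ has fewer than $B$ members, so its multiplicities are digits of $W_c/\kappa$ in base $B$. Therefore,
\begin{equation}
\text{the only such multiset is }\{w(p,c):p\in\cB\}.\label{eq:unique}
\end{equation}

\emph{Source.} A sample of $S_1$ consists of independent uniform \emph{packets}. For each role $p$ and each of its values $c$, there is a packet $(p,c)$ of size $w(p,c)$. For each link $g$, there are two packets $a_g,a'_g$ of size one. A sample of $S_2$ is one uniform packet of size $N$, so $H(S_2)=N\ell$. Let $Q$ be the total size of $(S_1,S_2)$.

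\emph{Channel.} The input is divided into \emph{ports}. At each use, a uniform state $\omega_i\in\Omega$ is drawn. The output $Y_i$ consists of $\omega_i$ and the contents of the visible ports:
\begin{center}
\begin{tabular}{l|cl}
port & size & visible\\\hline
block $c$, for $c\in\Omega$ & $W_c$ & if $\omega_i=c$\\
label port & $w_*$ & always\\
$(g,v)$, for $v\in\{0,1\}$ & $1$ & if $\alpha(\omega_i)=v$\\
$(g,+)$ & $1$ & if $\beta_g(\omega_i)=1$\\
secret port & $N$ & always
\end{tabular}
\end{center}
Here $g$ ranges over the links. The mean visible size is
\begin{equation*}
C_0=W/|\Omega|+w_*+\tfrac32N+N .
\end{equation*}
Let $X'_i$ be the $W'\ell$ bits in the blocks and the label port, and let $X''_i$ be the other $4N\ell$ bits. The eavesdropper receives
\begin{equation*}
Z_i=(M_i,\;X'_i+M_iX''_i),
\end{equation*}
where $M_i$ is a uniform binary matrix. All states and matrices are mutually independent and independent of the input.

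\emph{Distortion.} A reconstruction of a sample of $S_1$ gives a value or an erasure for each packet. Its \emph{pattern} is the set of packets reproduced correctly. A pattern is \emph{valid} if:
\begin{itemize}
\item[V1)] For each role $p$, it contains exactly one packet $(p,\xi_p)$. This defines its reading $\xi$.
\item[V2)] For each link $g$, it contains $a_g$ exactly when $\psi$ holds or $\beta_g(\xi_q)=1$. It contains $a'_g$ exactly when $\psi'$ fails or $\beta_g(\xi_{q'})=1$.
\item[V3)] The set $\{u:\sigma_u=\sigma_e\}$ belongs to $\cH$, and $\xi_u=\xi_e$ for every $u$ in this set.
\end{itemize}
Let $d_1$ be the total size of the packets outside the pattern, plus one if the pattern is invalid. Put $D=Q-C_0$.

\subsubsection{Converse}
We have $H(S_2^n|Z^n)\leq nR_k+H(S_2^n|Z^n,K)$, and \eqref{eq:main} is affine in the distortions. We may therefore condition on the key and assume $R_k=0$. We may also fix the decoder's randomness, since it does not affect the equivocation. Constants in $O(\cdot)$ are computable from $T$ and $\varepsilon$, and do not depend on $\ell$, $n$, or the code. For a set of packets or ports, $|\cdot|$ denotes its total size.

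Let $U=(S_1^n,S_2^n,X^n)$. For a state sequence $\omega\in\Omega^n$, let $\cV(\omega)$ be the set of visible ports in all $n$ uses, and let $X[\omega]$ be their contents. Let $G(\omega)$ be the set of packets, over all samples of both modalities, that the decoder reproduces correctly from $(\omega,X[\omega])$. It is a function of $(U,\omega)$. For a family $\cF$ of sequences, $\cV(\cF)$ and $G(\cF)$ denote unions, and $X[\cF]$ denotes the contents of $\cV(\cF)$.

A random sequence is \emph{admissible} if it is uniform on $\Omega^n$ and independent of $U$. Several admissible sequences may jointly depend on $U$. For admissible $\omega$, let $\rho$ be the expected fraction of invalid patterns, and put $\mu=C_0-\frac1n\EX|G(\omega)|$. Then
\begin{equation}
\bar d_1+N\bar d_2-D=\mu+\rho.\label{eq:slack}
\end{equation}
Set $\gamma=|\mu|+\rho+1/\ell$ and $\zeta=\gamma^{1/4}$. Since $\gamma=O(1)$, we have $\gamma=O(\zeta)$. We need three lemmas, proved in the Appendix.

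\begin{lemma}\label{lem:count}
We have $\mu\geq-O(1/\ell)$. If $\cF\subseteq\cF'$ are families of at most $|\Omega|+1$ admissible sequences, then
\begin{equation}
H\bigl(X[\cF']\,\big|\,X[\cF],\cF'\bigr)=\ell\EX|G(\cF')\setminus G(\cF)|+O(n\ell\gamma).\label{eq:ent}
\end{equation}
In particular,
\begin{equation}
\EX|G(\cF')\setminus G(\cF)|\leq\EX|\cV(\cF')\setminus\cV(\cF)|+O(n\gamma).\label{eq:supply}
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:fkn}
Let $\omega,\omega'$ be independent and uniform on $\Omega^n$. Obtain $\tau,\tau'$ by exchanging $\omega_i$ and $\omega'_i$ with probability $\frac12$, independently for each $i$. Let $f:\Omega^n\to\{0,1\}$ satisfy
\begin{equation*}
\Pr\bigl(f(\omega)+f(\omega')\neq f(\tau)+f(\tau')\bigr)\leq\theta .
\end{equation*}
Then $f$ agrees with a Boolean function of at most one coordinate, except with probability $O(\theta^{1/4})$.
\end{lemma}

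\begin{lemma}\label{lem:hash}
There is a set $\cA\subseteq[n]$, determined by $X^n$, with
\begin{equation}
H(X^n|Z^n)\leq H(X^n|\cA,X_{\cA^c})-W'\ell\EX|\cA|+2n.\label{eq:hash}
\end{equation}
\end{lemma}

We first bound the equivocation in terms of $\cA$:
\begin{align}
H(S_2^n|Z^n)&\leq H(X^n|Z^n)+H(S_2^n|X^n)\nonumber\\
&\overset{(a)}{\leq}4N\ell\EX|\cA|+2n+H(S_2^n|Y^n)\nonumber\\
&\overset{(b)}{\leq}4N\ell\EX|\cA|+nN\ell\bar d_2+3n,\label{eq:equiv}
\end{align}
where (a) follows from \eqref{eq:hash}, the input size $W'+4N$, and data processing, and (b) is Fano's inequality for each sample. It remains to bound $\EX|\cA|$.

\emph{Step 1: each role depends on at most one channel use.} Draw the four sequences of Lemma~\ref{lem:fkn} independently of $U$. The pairs $\{\omega,\omega'\}$ and $\{\tau,\tau'\}$ show the same ports. By \eqref{eq:supply}, applied in both directions, the symmetric difference of $G(\{\omega,\omega'\})$ and $G(\{\tau,\tau'\})$ has expected size $O(n\gamma)$.

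Fix $U$, a sample $j$, and a role $p$. Let $\theta_{j,p}$ be the conditional probability that these two sets differ at sample $j$ or that one of its four patterns is invalid. Then $\EX\sum_{j,p}\theta_{j,p}=O(n\gamma)$. Outside this event, V1 shows that the two values of role $p$ under $\omega,\omega'$ are the same, with multiplicity, as under $\tau,\tau'$. By Lemma~\ref{lem:fkn}, the indicator that packet $(p,c)$ of sample $j$ is reproduced agrees with a Boolean function $f_c$ of at most one coordinate, up to probability $O(\theta_{j,p}^{1/4})$.

The sum $\sum_cf_c$ depends on $O(1)$ coordinates. Hence, either it is identically one, or $\theta_{j,p}$ exceeds a positive constant. In the first case, all non-constant $f_c$ depend on the same coordinate, since otherwise two of them could equal one together. We then let $F_{j,p}(\omega)$ be the value $c$ with $f_c(\omega)=1$. In the second case, we let $F_{j,p}$ be any constant.

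Thus $F_{j,p}(\omega)=\varphi(\omega_i)$, where $i$ and $\varphi$ are determined by $(U,j,p)$. If $\varphi$ is not constant, we call $(j,p)$ a \emph{reader} of use $i$. Sample $j$ is \emph{regular} at $\omega$ if its pattern is valid and has the reading $(F_{j,p}(\omega))_p$. By Jensen's inequality, every admissible $\omega$ satisfies
\begin{equation}
\EX\#\{j:\ j\text{ is not regular at }\omega\}=O(n\zeta).\label{eq:reg}
\end{equation}
We may therefore count packets as if all samples were regular, at a cost of $O(n\zeta)$.

\emph{Step 2: few uses are overloaded.} For states $c\neq c'$, let $\Lambda_i(c|c')$ be the sum of $w(p,\varphi(c))$ over the readers of $i$ with $\varphi(c)\neq\varphi(c')$. Let $\Lambda_i(c)$ be the same sum over the readers for which $\varphi$ takes the value $\varphi(c)$ only at $c$. Put $\Lambda_i=\sum_c\Lambda_i(c)$ and
\begin{equation*}
x_i(c,c')=\Lambda_i(c|c')+\Lambda_i(c'|c)-W_c-W_{c'}.
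\end{equation*}
These numbers are multiples of $\kappa$, and $\Lambda_i(c)\leq\Lambda_i(c|c')$.

Fix $c\neq c'$, and let $I=\{i:x_i(c,c')>0\}$. Take an admissible $\omega$, and obtain $\omega'$ by interchanging the values $c$ and $c'$ at the uses in $I$. Given $U$, this is a bijection of $\Omega^n$, so $\omega'$ is admissible. A change from $c'$ to $c$ at use $i$ reproduces new role packets of size $\Lambda_i(c|c')$, and it shows new ports of size at most $W_c+2N$. Hence, \eqref{eq:supply} with $\cF=\{\omega\}$ and $\cF'=\{\omega,\omega'\}$ gives
\begin{equation*}
\EX\textstyle\sum_{i\in I}\bigl(x_i(c,c')-4N\bigr)\leq O(n\zeta).
\end{equation*}
On $I$ we have $x_i(c,c')\geq\kappa\geq8N$. Summing over unordered pairs, we also have
\begin{equation}
(|\Omega|-1)(\Lambda_i-W)\leq\textstyle\sum_{\{c,c'\}}x_i(c,c').\label{eq:pairs}
\end{equation}
It follows that
\begin{equation}
\EX\textstyle\sum_i\bigl([x_i(c,c')]^++[\Lambda_i-W]^+\bigr)=O(n\zeta).\label{eq:over}
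\end{equation}

Call a use $i$ \emph{full} if $\Lambda_i\geq W$ and $x_i(c,c')\leq0$ for all pairs. For a full use, every inequality summed in \eqref{eq:pairs} is tight. This gives $\Lambda_i(c|c')=\Lambda_i(c)$ and $\Lambda_i(c)+\Lambda_i(c')=W_c+W_{c'}$ for all pairs. The first identity makes the function $\varphi$ of every reader injective. The second gives $\Lambda_i(c)=W_c$, because $|\Omega|\geq3$. By \eqref{eq:unique}, a full use $i$ has no reader of role $*$, and it has exactly one reader $(t_i(p),p)$ of each role $p\in\cB$, with
\begin{equation}
F_{t_i(p),p}(\omega)=\omega_i.\label{eq:full}
\end{equation}
For each $p$, the map $i\mapsto t_i(p)$ is injective.

\emph{Step 3: few uses in $\cA$ fail to be full.} Take an admissible $\omega$. For each non-zero $c\in\Omega$, let $\cF$ contain the sequence obtained by adding $c$ to every coordinate of $\omega$. Let it also contain the sequence obtained by adding a fixed non-zero state only at the uses in $\cA$. Put $\cF'=\cF\cup\{\omega\}$. All these sequences are admissible, and knowing $\cF'$ is equivalent to knowing $(\omega,\cA)$.

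The family $\cF'$ shows all ports. The family $\cF$ shows all ports except block $\omega_i$ at each $i\in\cA$. Therefore,
\begin{align*}
&H(X^n|X[\cF],\cF')\\
&\overset{(a)}{\geq}H(X^n|\cA,X_{\cA^c})-\ell\bigl(W'+4N-W/|\Omega|\bigr)\EX|\cA|\\
&\overset{(b)}{\geq}\ell\bigl(W/|\Omega|-4N\bigr)\EX|\cA|-2n,
\end{align*}
where (a) subtracts the size of the ports shown at the uses in $\cA$ and uses the independence of $\omega$ and $X^n$, and (b) follows from \eqref{eq:hash} and $H(X^n|Z^n)\geq0$.

A role packet of a sample that is regular throughout $\cF'$ lies in $G(\cF')\setminus G(\cF)$ only if it is counted in $\Lambda_i(\omega_i)$ for some $i\in\cA$. The link packets and $S_2$ have total size $3N$ per sample. Thus
\begin{equation*}
\EX|G(\cF')\setminus G(\cF)|\leq\tfrac1{|\Omega|}\EX\textstyle\sum_{i\in\cA}\Lambda_i+3Nn+O(n\zeta).
\end{equation*}
By \eqref{eq:ent}, we get $\EX\sum_{i\in\cA}(W-\Lambda_i)\leq7N|\Omega|n+O(n\zeta)$. A use that is not full has either $\Lambda_i\leq W-\kappa$ or some $x_i(c,c')>0$. With \eqref{eq:over} and the choice of $\kappa$, this yields
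\begin{equation}
\EX|\cA|\leq\EX\#\{\text{full uses}\}+\varepsilon n/8+O(n\zeta).\label{eq:A}
\end{equation}

\emph{Step 4: few full uses violate a link.} Fix a link $g$. For a full use $i$, let $\cE_i\subseteq\Omega^n$ be the event that, under the readings $F$, the condition $\psi$ fails at sample $t_i(q)$ and $\psi'$ holds at sample $t_i(q')$. It depends on at most two coordinates. If it is non-empty, its probability given $U$ is therefore at least $|\Omega|^{-2}$. It does not depend on the bit $\beta_g$ of any full use, by \eqref{eq:full} and because role $*$ reads no full use.

Take an admissible $\omega$, and obtain $\omega'$ by flipping $\beta_g(\omega_i)$ at each full use $i$ with $\omega\in\cE_i$. Given $U$, this map is an involution, so $\omega'$ is admissible. At a flipped use, block $\omega'_i$ becomes visible, and the readers of $i$ reproduce new role packets of exactly the same size. If the flip is from $0$ to $1$, one more symbol becomes visible, namely port $(g,+)$. By V2, however, two more symbols are then reproduced: $a_g$ of sample $t_i(q)$ and $a'_g$ of sample $t_i(q')$. No other port becomes visible, and distinct uses contribute distinct packets. Hence, \eqref{eq:supply} gives
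\begin{equation}
\tfrac12\EX\textstyle\sum_{i\text{ full}}\Pr(\cE_i|U)\leq O(n\zeta).\label{eq:link}
\end{equation}

Call a full use $i$ \emph{good} if $\cE_i$ is empty for every link, and the reading $(F_{t_i(e),p}(\omega))_p$ satisfies V3 for every $\omega$. The reading of a sample depends on $O(1)$ coordinates. If it violates V3 for some $\omega$, the sample is thus irregular with probability at least a positive constant. By \eqref{eq:reg} and \eqref{eq:link}, the expected number of full uses that are not good is $O(n\zeta)$.

\emph{Step 5: good uses give passing points.} Fix $U$. Let $i,i'$ be good uses, let $s\in\Sigma$, and let $p,q,sp,sq\in\cB$. The two shift links $(s,p,q,0)$ and $(s,p,q,1)$ give
\begin{equation*}
\alpha\bigl(F_{t_i(q),p}(\omega)\bigr)=\alpha\bigl(F_{t_i(sq),sp}(\omega)\bigr)\quad\text{for all }\omega .
\end{equation*}
The left-hand side is the function $\alpha(\omega_{i'})$ if and only if $t_i(q)=t_{i'}(p)$, because $i'$ has exactly one reader of role $p$. The same reasoning applies to the right-hand side, so
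\begin{equation*}
t_i(q)=t_{i'}(p)\iff t_i(sq)=t_{i'}(sp).
\end{equation*}
Thus $t_i(q)\mapsto t_i(sq)$, over all good $i$ and all $q$ with $q,sq\in\cB$, is a well-defined partial injection of $[n]$. Extend it to a permutation for each $s$. In the resulting action, induction on the length of $u$ gives $u\cdot t_i(e)=t_i(u)$ for all good $i$ and all $u\in\cB$.

Let $\sigma(j)=F_{j,*}(0)$ be the label of sample $j$ at the all-zero sequence. Fix a good $i$, and put $j=t_i(e)$. The colour links give $\sigma_u(j)=\sigma_e(u\cdot j)$. Hence, $u\cdot j=j$ implies $\sigma_u(j)=\sigma_e(j)$.

Conversely, suppose that $\sigma_u(j)=\sigma_e(j)$. Since role $*$ does not read $i$, sample $j$ has the label $\sigma(j)$ at every $\omega$ that vanishes outside coordinate $i$. For these $\omega$, V3 gives $F_{j,u}(\omega)=F_{j,e}(\omega)=\omega_i$. So $(j,u)$ reads $i$, and $j=t_i(u)=u\cdot j$.

We conclude from V3 that $\Stab(j)\cap\cB\in\cH$. Distinct good uses give distinct points $j$, so there are at most $\nu(T)n$ good uses.

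Combining this with Step 4, \eqref{eq:A}, and \eqref{eq:equiv}, we obtain
\begin{equation*}
\tfrac1nH(S_2^n|Z^n)\leq N\ell\bigl[4\nu(T)+\varepsilon/2+\bar d_2+O(\gamma^{1/4})\bigr].
\end{equation*}
Choose $\lambda$, independently of $\ell$, so that the last term is at most $\varepsilon/4+\lambda\gamma$ for all $\gamma\geq0$. By Lemma~\ref{lem:count}, $\gamma\leq\mu+\rho+O(1/\ell)$. Now choose $\ell$ so that $\lambda\gamma\leq\lambda(\mu+\rho)+\varepsilon/4$. Then \eqref{eq:slack} gives \eqref{eq:main}.

\subsubsection{Achievability}
For part 2, take a perfect action on $[n]$. Join $j$ to $u\cdot j$ whenever $u\in\cB$ and $u\cdot j\neq j$. This graph has maximum degree less than $|\cB|$, so it has a proper colouring $\chi:[n]\to[|\cB|]$. Give sample $j$ the label $\sigma(j)$ with $\sigma_u(j)=\chi(u\cdot j)$. For each $i\in[n]$, the encoder fills the following ports.
\begin{itemize}
\item Block $c$ of use $i$ carries packet $(p,c)$ of sample $p\cdot i$, for every $p\in\cB$.
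\item The label port of use $i$ carries packet $(*,\sigma(i))$ of sample $i$. The secret port carries $S_{2,i}$.
\item For a link $g$, let $a$ be packet $a_g$ of sample $q\cdot i$, and let $a'$ be packet $a'_g$ of sample $q'\cdot i$. Port $(g,+)$ of use $i$ carries $a+a'$, as in index coding \cite{birkkol}.
\item If $g=(s,p,q,v)$, then ports $(g,v)$ and $(g,1-v)$ of use $p^{-1}q\cdot i$ carry $a$ and $a'$, respectively.
\item If $g=(u,h)$, then ports $(g,0)$ and $(g,1)$ of use $i$ both carry $a$ if $\chi(u\cdot i)=h$, and both carry $a'$ otherwise.
\end{itemize}

The decoder outputs every visible packet, uses each visible sum to recover the other member of its pair, and erases the rest. Sample $j$ then has the label $\sigma(j)$ and the values $\xi_p=\omega_{p^{-1}\cdot j}$, so V1 holds. Since $\chi$ is proper, $\{u:\sigma_u(j)=\sigma_e(j)\}=\Stab(j)\cap\cB$, and V3 holds.

For each pair $(a,a')$, the condition $\psi$ at sample $q\cdot i$ is equivalent to $\psi'$ at sample $q'\cdot i$. The decoder sees $a$ when they hold and $a'$ when they fail. It recovers the other packet exactly when $\beta_g(\omega_i)=1$. This is V2. Every visible symbol yields exactly one reproduced symbol, so $\bar d_2=0$ and $\bar d_1=Q-C_0=D$.

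The sequence $(X'_i)_i$ consists of distinct role packets. It is therefore uniform and independent of $(S_2^n,(X''_i)_i,(M_i)_i)$. It acts as a one-time pad in $Z^n$, and $I(S_2^n;Z^n)=0$.

For part 3, fix a label $\sigma$ with $\{u:\sigma_u=\sigma_e\}\in\cH$. For each $c\in\Omega$, consider the valid pattern with this label and with $\xi_p=c$ for all $p\in\cB$. Averaged over $c$, each shift link contributes $\frac32$ symbols. For fixed $u$, exactly one of the $|\cB|$ colour links $(u,h)$ has $\psi$ true, and $|\cB|-1$ of them have $\psi'$ false. Together they contribute $\frac32|\cB|$ symbols on average. The mean size of these patterns is thus $C_0-N$.

Let successive samples cycle through these patterns. The selected packets and $S_2$ require $C_0\ell$ bits per sample, which equals $I(X;Y)$ for a uniform input. An ordinary channel code therefore achieves $(1,0,D,0,0)$.

\subsection{Proof of Theorem~\ref{thm:und} and Corollary~\ref{cor}}\label{sub:und}
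Apply Lemma~\ref{lem:gap} with $\varepsilon/12$, and then Theorem~\ref{thm:red} with $\varepsilon/3$. If the machine halts, repeat the code from part 2 of Theorem~\ref{thm:red} and ignore the bounded number of leftover samples.

Suppose that the machine does not halt, and that $(1+\eta,R_k,D+\eta,\eta,\Delta)$ is achievable. Take a corresponding $(n,k)$ code with $\delta\leq\eta$. If $n<k$, add $k-n$ channel uses with a fixed input. If $n>k$, add $n-k\leq2\eta k$ samples that the encoder ignores. In both cases the two lengths become equal. Per sample, the equivocation does not decrease and the key rate does not increase. Since $d_1\leq Q+1$, the new distortions satisfy
\begin{equation*}
\bar d_1\leq D+2\eta(Q+2),\qquad\bar d_2\leq4\eta .
\end{equation*}
Choose a rational $\eta>0$ with $\eta\bigl(4+\lambda(2Q+4+4N)\bigr)\leq\varepsilon/3$. Then \eqref{eq:main} gives $\Delta-\delta\leq R_k+\varepsilon H(S_2)$. Letting $\delta\to0$ proves \eqref{eq:no}.

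For Corollary~\ref{cor}, use Theorem~\ref{thm:und} with $\varepsilon/2$. The ratio $\Delta^*/H(S_2)$ equals one if the machine halts, and it is at most $\varepsilon/2$ otherwise. An estimate within $\frac12-\varepsilon$ would exceed $\frac12$ exactly in the first case and would decide the halting problem. This proves part 1.

In Definition~\ref{def:bound}, $\min\Phi$ can be computed to any accuracy. Exclusion of a tuple can therefore be confirmed in finite time. If part 2 failed, the outer bound would exclude $(1,0,D,0,H(S_2))$ exactly for the machines that do not halt. If part 3 failed, the inner bound would exclude $(1,0,D,0,\varepsilon H(S_2))$ exactly for those machines. Either would make the set of non-halting machines recursively enumerable, which is impossible.

\appendices
\section{}
\subsection{Proofs of the Lemmas Used in the Converse}

\emph{Lemma~\ref{lem:count}.} Write $S=(S_1^n,S_2^n)$, and let $S_G$ be the contents of a set $G$ of packets. If a r.v.\ $V$ determines a random set $G$ and $S_G$, then $H(S|V)\leq\ell(nQ-\EX|G|)$. Since $H(S)=\ell nQ$,
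\begin{equation}
H(V)\geq\ell\EX|G|.\label{eq:basic}
\end{equation}
Let $J$ list the sequences $\omega\in\cF'$ and their sets $G(\omega)$. The number of packets does not depend on $\ell$, so $H(J)=O(n)$. For $\omega\in\cF'$, the pair $(X[\omega],J)$ determines $S_{G(\omega)}$. Hence,
\begin{align*}
\ell n(C_0-\mu)&\overset{(a)}{\leq}H(S_{G(\omega)},J)\leq H(X[\omega],J)\\
&\overset{(b)}{\leq}\ell nC_0+O(n),
\end{align*}
where (a) is \eqref{eq:basic}, and (b) holds because $\EX|\cV(\omega)|=nC_0$. This gives $\mu\geq-O(1/\ell)$ and $H(X[\omega]|S_{G(\omega)},J)=O(n\ell\gamma)$. Using \eqref{eq:basic} again,
\begin{align*}
\ell\EX|G(\cF)|&\leq H(X[\cF],J)\\
&\leq H(S_{G(\cF)},J)+\textstyle\sum_{\omega\in\cF}H(X[\omega]|S_{G(\omega)},J)\\
&\leq\ell\EX|G(\cF)|+O(n\ell\gamma).
\end{align*}
The same holds for $\cF'$. Subtracting gives \eqref{eq:ent} with $J$ in place of $\cF'$ in the conditioning, and this replacement changes the entropy by $O(n)$. Finally, the entropy in \eqref{eq:ent} is at most $\ell\EX|\cV(\cF')\setminus\cV(\cF)|$, which gives \eqref{eq:supply}.

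\emph{Lemma~\ref{lem:fkn}.} This is a weak form of the Friedgut--Kalai--Naor theorem \cite{fkn} for larger alphabets \cite{adfs}. We include a proof. Write $f=f_0+L+R$, where $f_0=\EX f$, $L=\sum_ig_i$, and $g_i=\EX[f|\omega_i]-f_0$. In the orthogonal Efron--Stein decomposition $f=\sum_Af_A$, we have $R=\sum_{|A|\geq2}f_A$. Expanding the square gives
\begin{align*}
4\theta&\geq\EX\bigl(f(\omega)+f(\omega')-f(\tau)-f(\tau')\bigr)^2\\
&=\textstyle\sum_{A\neq\emptyset}\bigl(4-8\cdot2^{-|A|}\bigr)\EX f_A^2\;\geq\;2\EX R^2 .
\end{align*}

Put $v_i=\EX g_i^2$, $v=\sum_iv_i\leq1$, and $P=L^2-\sum_ig_i^2$. The function $P$ is orthogonal to all functions of one coordinate. Thus $\EX[P(f_0+L)^2]=\EX P^2$ and $\EX[Pf]=\EX[PR]$. Since $f=f^2=(f_0+L)^2+R(f+f_0+L)$,
\begin{align*}
2\textstyle\sum_{i\neq j}v_iv_j=\EX P^2&=\EX[PR(1-f-f_0-L)]\\
&\leq\|R\|_2\,\|P\|_4\,\|1-f-f_0-L\|_4 .
\end{align*}
The $g_i$ are independent, centred, and bounded by one. Hence, $\EX\exp(\pm L)\leq\exp(v)$ and $\EX\exp(\sum_ig_i^2)\leq\exp(2v)$, so the last two norms are bounded by absolute constants. If $v_i$ is the largest variance, then
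\begin{equation*}
(v-v_i)^2\leq\textstyle\sum_jv_j(v-v_j)=O(\theta^{1/2}).
\end{equation*}
Therefore, $\EX(f-\EX[f|\omega_i])^2=v-v_i+\EX R^2=O(\theta^{1/4})$. Rounding $\EX[f|\omega_i]$ to $\{0,1\}$ completes the proof.

\emph{Lemma~\ref{lem:hash}.} The maps $x\mapsto x'+Mx''$ form a universal hash family \cite{cw}. Indeed, two distinct inputs collide with probability $2^{-W'\ell}$ if their parts $x''$ differ, and never collide otherwise. Let $p$ denote the distribution of $X^n$ and its marginals. Then
\begin{align*}
H(X^n|Z^n)&\overset{(a)}{\leq}\EX\log\sum_{x^n}\frac{p(x^n)}{p(X^n)}\,2^{-W'\ell\,\#\{i:\,x_i\neq X_i\}}\\
&\overset{(b)}{\leq}\EX\log\sum_{A\subseteq[n]}\frac{p(X_{A^c})}{p(X^n)}\,2^{-W'\ell|A|}\\
&\overset{(c)}{\leq}n+H(X^n)+\EX\log p(X_{\cA^c})-W'\ell\EX|\cA|,
\end{align*}
where (a) is Bayes' rule followed by Jensen's inequality over the matrices, (b) groups the sequences $x^n$ by the set on which they differ from $X^n$, and in (c) we let $\cA$ index the largest term, with ties broken in a fixed order.

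The function $(A,x_{A^c})\mapsto2^{-n}p(x_{A^c})$ is a probability distribution, so $H(\cA,X_{\cA^c})\leq n-\EX\log p(X_{\cA^c})$. Since $(\cA,X_{\cA^c})$ is a function of $X^n$, substituting this bound proves \eqref{eq:hash}.

\end{document}
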